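# BEYOND COUNTEREXAMPLES: THE EXACT RANGE OF BEST-OF-N GAINS AT A GIVEN RANK AGREEMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Test-time scaling is often monitored through weight concentration, particle diversity, or rank agreement. Recent counterexamples show that equal readings of these summaries can accompany opposite effects of scaling. For rank agreement, we replace the counterexample by a complete description. For every budget $N$ and every value of Kendall's $\tau$, we determine all attainable win rates of Best-of-$N$ selection. The extremes come from finitely many layers of candidates, and for $\tau\ge(1-2/N)^2$ the worst gain is exactly $\big(\frac{1+\sqrt\tau}{2}\big)^N-\frac{\sqrt\tau}{2}-\frac1{N+1}$. Gains of both signs are possible precisely when $|\tau|$ is below an explicit threshold $\tau_N=1-4\ln2/N+O(N^{-2})$. The case $N=2$ is the known Kendall–Spearman region, and $N=3$ yields the region of Kendall's and Blest's coefficients. We also extend the counterexample for averaging to every nondegenerate data distribution, state and budget. The counterexample for particles extends to finite populations whose weights and distances are matched jointly.

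## 1 INTRODUCTION

A guided generative model can spend additional inference compute by averaging $K$ local draws (Song et al., 2023), weighting $P$ particles (Wu et al., 2023), or selecting among $N$ finished outputs (Stiennon et al., 2020). A larger budget need not improve the output, so one would like to predict its effect from a summary of the sampled population.

Anonymous (2027, Propositions 3.4–3.6) shows that common summaries cannot always do this. For each strategy, that paper constructs two instances with a matched summary and opposite outcomes. For selection, the two instances have uniform marginals and Kendall's $\tau=0$. This leaves open the case of a selector that orders most pairs correctly.

Earlier work gives partial answers. Sriraman & Block (2026) bound the win-rate regret of Best-of-$N$ in terms of pairwise error, up to constants and logarithms. For $N=2$ the win-rate gain is one sixth of Spearman's $\rho$, so its exact range follows from the solution of the Kendall–Spearman problem by Schreyer et al. (2017). We know of no exact range for any $N\ge3$.

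Our contributions are the following:

1. **Exact range for selection**: we determine the attainable gains for every $N$ and $\tau$ (Theorem 3.4). This follows from our main result, a structure theorem for convex rank weights (Theorem 3.3).
2. **A sharp threshold**: we find exactly which values of $\tau$ admit a matched counterexample at budget $N$ (Theorem 4.2).
3. **Stronger limits for averaging and particles**: the failure of weight summaries occurs in every nondegenerate model and at every $K$ (Proposition 3.1). For particles it persists when all pairwise distances are also observed (Proposition 3.2).

## 2 SETUP

### 2.1 TRAINING-FREE GUIDANCE

Let $x_t=\alpha x_0+\sigma\varepsilon$ in $\mathbb R^d$, with $\alpha,\sigma>0$, $x_0\sim p_0$ and independent standard Gaussian $\varepsilon$. Put $\hat x_0(x_t)=\mathbb E[x_0\mid x_t]$. We absorb the guidance scale into the objective $J$. The exact and plug-in guides are

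$$g^*=\nabla_{x_t}\log\mathbb E[e^{-J(x_0)}\mid x_t],\qquad g_{\rm plug}=-\nabla_{x_t}J(\hat x_0(x_t)).$$

The mean squared error (MSE) of a guide $g$ at a fixed state is $\mathbb E\|g-g^*\|^2$.

### 2.2 TEST-TIME SCALING

**Averaging ($K\times$).** Draw $x^{(i)}=\hat x_0(x_t)+SZ_i$, where $S$ is a fixed invertible matrix and the $Z_i$ are i.i.d. standard Gaussian. The guide $g_K^{\rm mean}$ is the average of the gradients $-\nabla_{x_t}J(x^{(i)})$. The guide $g_K^{\rm tilt}$ is their average with weights proportional to $w_i=e^{-J(x^{(i)})}$.

**Particles ($P\times$).** Draw $P$ independent outputs of a sampler, and return one with probability proportional to its likelihood weight.

**Selection ($N\times$).** Suppose that the selector score and the utility have continuous distributions. Let $U$ and $V$ be their quantiles, with larger values better. A *population* is a law of $(U,V)$ on $[0,1]^2$ with uniform marginals. With $(U',V')$ an independent copy,

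$$\tau=4\Pr(U<U',\,V<V')-1 .$$

The *gain* of Best-of-$N$ is

$$G_N=\mathbb E[NU^{N-1}V]-\tfrac12. \tag{1}$$

The selected candidate beats a fresh candidate with probability $\frac12+G_N$. For uniformly distributed utility, as in the construction of Anonymous (2027), $G_N$ is also the gain in expected utility. A perfect selector gains $\gamma_N=\frac{N-1}{2(N+1)}$.

## 3 WHAT POPULATION SUMMARIES DETERMINE

### 3.1 Limits of Weights and Distances

**Averaging.** Proposition 3.4 of Anonymous (2027) is proved for one anisotropic Gaussian model, one state and $K=16$. All three restrictions can be removed, and the separation can be made arbitrarily large.

**Proposition 3.1.** *Let $p_0$ be any distribution not supported on an affine hyperplane. Fix any $\alpha,\sigma,S$, any state and any $\epsilon\in(0,1)$. There are smooth bounded objectives $J_A,J_B$ such that, for every $K\ge1$:*

1. *The vector $(w_1,\dots,w_K)$ has the same law under both objectives;*
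2. *Under $J_A$, both averaging guides have MSE less than $\epsilon$ times that of the plug-in;*
3. *Under $J_B$, the plug-in is exact and both averaging guides have positive MSE.*

The proof is in Appendix A.1. The statement includes one-dimensional Gaussian models with exact posterior draws, so the failure does not require anisotropy.

**Particles.** Proposition 3.5 of the same paper matches only the asymptotic effective sample size. Weights and geometry can be matched together at finite budgets.

**Proposition 3.2.** *There are two samplers with a common prior and likelihood such that, for every $P\ge2$, the weights and the matrix of pairwise distances have the same joint law. Reweighting strictly decreases the distance from the output mean to the posterior mean for one sampler, and strictly increases it for the other.*

The proof is in Appendix A.2.

### 3.2 The Exact Range of Selection Gains

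A population is *layered* if there are $0=s_0<\dots<s_k=1$ such that $V=s_{i-1}+s_i-U$ whenever $U\in(s_{i-1},s_i)$. Its selector orders different layers correctly and reverses the order inside each layer.

**Theorem 3.3** (Layered extremals)**.** *Let $f:[0,1]\to\mathbb R$ be continuously differentiable, convex and strictly increasing, and let $\tau\in[-1,1)$. Among populations with Kendall coefficient $\tau$, the maximum of $\mathbb E[f(U)V]$ is attained by a layered population.*

Appendix A.3 gives the proof. Even for linear $f$ the attainable region is not convex (Schreyer et al., 2017), so finding its supporting lines would not suffice. We first show that a maximizer is a limit of populations that are layered outside one block of at most ten segments. Second-order conditions and explicit comparisons then show that the limiting block is layered too.

Taking $f(u)=Nu^{N-1}$ gives the full range. For $\tau<1$, put $\delta=(1-\tau)/2$ and $k=\lfloor1+N(N-1)\delta^{1-N}\rfloor$, and define

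$$\Phi_N(\tau)=\max\Big\{\sum_{i=1}^k\big(s_{i-1}s_i^N-s_is_{i-1}^N\big):\ 0=s_0\le\dots\le s_k=1,\ \sum_{i=1}^k(s_i-s_{i-1})^2=\delta\Big\}-\gamma_N. \tag{2}$$

Set $\Phi_N(1)=\gamma_N$.

**Theorem 3.4** (Exact range)**.** *For every $N\ge2$ and $\tau\in[-1,1]$, the set of gains $G_N$ of populations with Kendall coefficient $\tau$ is exactly*

$$[-\Phi_N(-\tau),\ \Phi_N(\tau)].$$

The proof is in Appendix A.4.

## 4 RESULTS

### 4.1 The Worst Gain of an Accurate Selector

When agreement is high, the lower endpoint has a closed form.

**Theorem 4.1.** *If $N\ge2$ and $\tau\ge(1-2/N)^2$, every population with Kendall coefficient $\tau$ satisfies*

$$G_N\ \ge\ \Big(\frac{1+\sqrt\tau}{2}\Big)^N-\frac{\sqrt\tau}{2}-\frac1{N+1}. \tag{3}$$

*Equality holds for $V=U+a \bmod 1$, where $a=(1-\sqrt\tau)/2$.*

The worst selector promotes the lowest fraction $a$ of candidates to the top and makes no other mistake. For example, a selector that orders $90.5\%$ of pairs correctly has $\tau=0.81$. Its worst win rate is about $66\%$ at $N=4$ and about $43\%$ at $N=16$.

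For $N=2$, (3) is the inequality $\rho\ge(3\tau-1)/2$ of Daniels (1950). For $N=3$, the quantity $4G_3=12\,\mathbb E[U^2V]-2$ is the coefficient $\nu$ of Blest (2000), written with the leading ranks near $1$. Theorem 3.4 therefore gives the exact $(\tau,\nu)$ region. In particular, for $\tau\ge1/9$ we obtain the sharp bound

$$\nu\ge\tfrac12\big(\tau^{3/2}+3\tau-\tau^{1/2}-1\big).$$

### 4.2 When Rank Agreement Fixes the Sign

In terms of $a$, the right side of (3) is

$$g_N(a)=(1-a)^N+a-\tfrac12-\tfrac1{N+1}.$$

**Theorem 4.2** (Sharp threshold)**.** *For $N\ge2$, the function $g_N$ has a unique zero $a_N\in(0,\frac12]$. Put $\tau_N=(1-2a_N)^2$.*

1. *If $\tau\ge\tau_N$, then $G_N\ge0$. If $\tau\le-\tau_N$, then $G_N\le0$. Both conclusions are strict when $|\tau|>\tau_N$.*
2. *If $|\tau|<\tau_N$, there are two populations with densities and with Kendall coefficient $\tau$ such that one has $G_M>0$ and the other has $G_M<0$, for all $M\ge N$.*
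3. *The sequence $\tau_N$ is strictly increasing, and $\tau_N=1-4\ln2/N+O(N^{-2})$.*

Both theorems are proved in Appendix A.5. Proposition 3.6 of Anonymous (2027) follows from the case $\tau=0$, $N=3$ of part 2.

Table 1: **Agreement above which a positive gain is guaranteed** (rounded).

| $N$ | 2 | 3 | 4 | 8 | 16 | 32 |
|---|---|---|---|---|---|---|
| $\tau_N$ | 0.333 | 0.456 | 0.542 | 0.723 | 0.846 | 0.918 |
| pairwise accuracy $(1+\tau_N)/2$ | 0.667 | 0.728 | 0.771 | 0.861 | 0.923 | 0.959 |

## 5 CONCLUSION

Kendall's $\tau$ confines the gain of selection to an interval, which we have determined at every budget. A selector with small pairwise error $\delta$ is guaranteed to help up to a budget of about $2\ln2/\delta$. Past that budget, a guarantee requires further information about the selector.

The guarantees concern win rate. No $\tau<1$ guarantees improvement on every utility scale: with $V=U+a\bmod1$, selection lowers the mean of $\mathbf 1\{V>a\}$ from $1-a$ to $(1-a)^N$. Outside the range of Theorem 4.1 and its reflection, we describe the boundary by the finite-dimensional maximum (2) and do not have a closed form. Proposition 3.1, like the result it extends, concerns a fixed sampling state.

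## A THEORY

### A.1 Averaging: Proof of Proposition 3.1

Write $m=\hat x_0(x_t)$ at the fixed state. Differentiating the posterior shows that $\hat x_0$ has Jacobian $B=\alpha\sigma^{-2}\operatorname{Cov}(x_0\mid x_t)$, and that

$$g^*=\frac{\alpha}{\sigma^2}\,\frac{\mathbb E[(x_0-m)e^{-J(x_0)}\mid x_t]}{\mathbb E[e^{-J(x_0)}\mid x_t]}.$$

The assumption on $p_0$ makes $B$ invertible. There is also a finite $R$ with $\|g^*\|\le R$ whenever $|J|\le1$.

For $M>0$, choose a smooth $1$-periodic function $h$ with

$$|h|\le1/d,\qquad\int_0^1h'^2\le1,\qquad h'(0)=M,\qquad h'(\tfrac12)=-M.$$

Two sufficiently narrow bumps achieve this. Let $\Theta$ be the standard normal distribution function. For $c\in[0,\frac12]^d$, define

$$J_c(x)=\sum_{j=1}^dh\big(\Theta(y_j)-\tfrac12+c_j\big),\qquad y=S^{-1}(x-m).$$

For a draw $x$, the variables $\Theta(y_j)$ are independent and uniform. By periodicity, the law of the weights does not depend on $c$. This proves part 1.

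Put $A=(2\pi)^{-1/2}BS^{-\top}$. Then $g_{\rm plug}=-A(h'(c_j))_j$, and each draw gradient has second moment at most $d\|A\|^2$. Each normalized weight is at most $e^2/K$. By Jensen's inequality, both averaging guides have MSE at most $2e^2d\|A\|^2+2R^2$, whatever the values of $M$, $K$ and $c$. At $c=0$ the plug-in error tends to infinity with $M$. So $J_A=J_0$ satisfies part 2 for large $M$.

We use the Poincaré–Miranda theorem (Kulpa, 1997): a continuous map from a cube to $\mathbb R^d$ has a zero if, for each $j$, its $j$th coordinate has opposite signs on the two faces normal to direction $j$. For $M>\|A^{-1}\|R$, this applies to

$$c\mapsto(h'(c_j))_j+A^{-1}g^*(J_c).$$

At a zero $c$ the plug-in is exact. Take $J_B=J_c$. Each averaging guide is a continuous function of the draws, and equals $-B\nabla J_B(x)$ when all draws equal $x$. This is not constant, because $J_B$ is bounded and nonconstant. The draws have full support, so the MSE is positive. □

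### A.2 Particles: Proof of Proposition 3.2

We keep the prior $N(0,1)$ and likelihood $e^{-(x-2)^2/2}$ of Anonymous (2027). The posterior mean is $1$. Let $Y_1,\dots,Y_P$ be i.i.d. $N(1,1)$, and let the two samplers return $2+Y_i$ and $2-Y_i$. Both have weights $e^{-Y_i^2/2}$ and distances $|Y_i-Y_j|$.

With normalized weights $\tilde w_i$, the output means are $2\pm m_P$, where

$$m_P=\mathbb E\sum_i\tilde w_iY_i=\mathbb E\sum_i\tilde w_i|Y_i|\tanh|Y_i|>0.$$

The second equality follows by conditioning on the absolute values. The weights are strictly decreasing in $|Y_i|$, whereas $|Y_i|\tanh|Y_i|$ is strictly increasing. Chebyshev's sum inequality therefore gives $m_P<\mathbb EY_1=1$ for $P\ge2$. The first error falls from $2$ to $1+m_P$. The second rises from $0$ to $1-m_P$. □

### A.3 Selection: Proof of Theorem 3.3

#### A.3.1 Notation and layered populations

Fix $f$ as in the theorem, so that $f'>0$ on $(0,1]$. Write $\bar f_I$ for its mean over an interval $I$. Define

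$$C=\Pr(U<U',V<V'),\qquad\Gamma=\mathbb E\big[(f(U')-f(U))\mathbf 1\{U<U',V<V'\}\big].$$

Pairs counted by $C$ are called *concordant*. The mass southwest of $(u,v)$ minus the mass northeast of it is $u+v-1$. Hence

$$\Gamma=\mathbb E[f(U)(U+V-1)], \tag{4}$$

and our problem is to maximize $\Gamma$ at fixed $C$. We call a maximizer *optimal*. Populations form a weakly compact set. Both $C$ and $\Gamma$ are continuous on it, because ties have probability zero. So optimal populations exist.

Suppose that a population is carried by $[0,s]^2\cup[s,t]^2\cup[t,1]^2$. We call its restriction to $[s,t]^2$ a *block*. Replacing a block affects only the contribution of pairs inside it. A block of an optimal population is therefore optimal on its own interval. Rescaling that interval to $[0,1]$ preserves the assumptions on $f$.

For $a<t<b$, put $\Delta_{a,b}(t)=\bar f_{[t,b]}-\bar f_{[a,t]}$. Convexity gives

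$$\Delta_{a,b}'(t)=\frac{\bar f_{[t,b]}-f(t)}{b-t}-\frac{f(t)-\bar f_{[a,t]}}{t-a}\ge\frac{f'(t)}2-\frac{f'(t)}2=0.$$

Thus $\Delta_{a,b}$ is nondecreasing, and

$$\bar f_{[a,b]}-f(a)\le\Delta_{a,b}(t)\le f(b)-\bar f_{[a,b]}. \tag{5}$$

A layered population with layer lengths $u_i$ and layer means $\bar f_i$ has

$$C=\sum_{i<j}u_iu_j,\qquad\Gamma=\sum_{i<j}u_iu_j(\bar f_j-\bar f_i),\qquad\sum_iu_i^2=\frac{1-\tau}2.$$

**Lemma A.1** (Number of layers)**.** *Given a layered population with $\sum u_i^2=\delta$, put $\eta=\bar f_{[0,\delta]}-f(0)$. There is a layered population with the same $C$, no smaller $\Gamma$, nonincreasing lengths, and at most $1+f'(1)/\eta$ layers.*

*Proof.* Maximize $\Gamma$ at this $C$ among layered populations with at most the given number of layers. Since $\Delta$ is nondecreasing, putting the longer of two adjacent layers first cannot decrease $\Gamma$. We may therefore assume $u_1\ge u_2\ge\cdots$, which gives $u_1\ge\delta$. Note that $\eta/f'(1)\le\delta/2$.

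Suppose that a layer $i$ other than the last has $u_i<\eta/f'(1)$. Then $i\ge2$, and $r=u_iu_{i+1}<u_1^2/4$. Merging layers $i$ and $i+1$ lowers $C$ by $r$ and lowers $\Gamma$ by at most $rf'(1)u_i<r\eta$. Now split the first layer into two lengths with product $r$. This restores $C$ and the number of layers. By (5), it raises $\Gamma$ by at least $r\eta$, contradicting maximality. So all layers but the last have length at least $\eta/f'(1)$. □

A *labeling* is an integer-valued step function $\ell$ on $[0,1]$. Its maximal intervals of constancy are its *segments*. It defines a population by

$$V(u)=|\{s:\ell(s)<\ell(u)\}|+|\{s>u:\ell(s)=\ell(u)\}|.$$

Here $s<t$ are concordant exactly when $\ell(s)<\ell(t)$. For a real number $\lambda$, the Lagrangian $L=\Gamma-\lambda C$ is then

$$L=\iint_{s<t,\ \ell(s)<\ell(t)}\big(f(t)-f(s)-\lambda\big)\,ds\,dt. \tag{6}$$

A *three-run labeling* takes values in $\{1,2,3\}$ and has every $1$ to the left of every $3$. It need not use all three labels.

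#### A.3.2 Reduction to one exceptional block

**Lemma A.2.** *Let an optimal population have values $(c,\Gamma^*)$. There are populations $\mu_n$ with $C(\mu_n)\to c$ and $\liminf\Gamma(\mu_n)\ge\Gamma^*$, each consisting of finitely many layers and one block given by a three-run labeling.*

*Proof.* **Words.** Divide the $U$-axis into $n$ equal cells, and let $x_1<\dots<x_n$ be the cell means of $f$. A *word* is a finite sequence of *pieces*. Each piece $P$ has a type $j(P)\in\{1,\dots,n\}$ and a mass $m_P>0$, and each type has total mass $1/n$.

A word defines a population as follows. Its pieces occupy consecutive intervals of the $V$-axis. Those of type $j$ fill the $j$th cell of the $U$-axis, with $V$ decreasing in $U$ throughout that cell. Summing over pairs with $P$ before $Q$ and $j(P)<j(Q)$, we have

$$C=\sum m_Pm_Q,\qquad\Gamma_n:=\sum m_Pm_Q\,(x_{j(Q)}-x_{j(P)}),\qquad|\Gamma_n-\Gamma|\le f'(1)/n.$$

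The ranks of $n$ i.i.d. samples from the optimal population define a word with one piece per type. By the Glivenko–Cantelli theorem, these words almost surely converge weakly to that population. Fix such a sequence $\pi_n$, and maximize

$$\Gamma_n-n\big(C-C(\pi_n)\big)^2 \tag{7}$$

over all words.

The maximum exists. Indeed, $C$ and $\Gamma_n$ are affine in the masses of any one type. If a type has three pieces, some nonzero change of their masses preserves both their sum and $C$. Follow it, in a direction that does not decrease $\Gamma_n$, until a piece disappears. So it suffices to consider words with at most two pieces per type. Allowing zero masses, these form finitely many compact families.

Let $\mu_n$ be a maximizer with the fewest pieces. Since $\Gamma_n$ is uniformly bounded, comparison with $\pi_n$ gives the stated limits. In $\mu_n$ every type has at most two pieces, and adjacent pieces have different types. Call a type with two pieces *split*.

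**(a) Any two split types interlace**, that is, their pieces alternate. Otherwise the two pieces of one of these types have no piece of the other between them. Transferring mass between those two pieces does not change the interaction of the two types. So $C$ and $\Gamma_n$ are jointly affine in the transfers within the two types. We can again remove a piece while preserving $C$ and not decreasing $\Gamma_n$, a contradiction.

**(b) If $P$ precedes $Q$, they are not adjacent, and $j(P)>j(Q)$, then some piece between them has type in $[j(Q),j(P)]$.** Suppose not. Put $\lambda=2n(C-C(\pi_n))$, so that (7) and $\Gamma_n-\lambda C$ have the same first variations at $\mu_n$. Consider two perturbations: move a small mass from $P$ to just before $Q$, or from $Q$ to just after $P$. Per unit mass, an intervening piece with cell mean $y$ contributes the following amounts to the two derivatives:

$$\begin{aligned}&-(y-x_{j(P)}-\lambda)\quad\text{and}\quad y-x_{j(Q)}-\lambda&&\text{if }y>x_{j(P)},\\&x_{j(P)}-y-\lambda\quad\text{and}\quad-(x_{j(Q)}-y-\lambda)&&\text{if }y<x_{j(Q)}.\end{aligned}$$

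In each case the sum is $x_{j(P)}-x_{j(Q)}>0$. So one of the perturbations increases (7), a contradiction.

**Runs.** Cut the word into *runs*, the maximal stretches of strictly decreasing type. Call $(P,Q)$ an *overlap* if $P$ lies in an earlier run than $Q$ and $j(P)\ge j(Q)$. The pieces of an overlap are never adjacent.

If $j(P)>j(Q)$, then (b) gives an intervening piece $R$ with $j(P)\ge j(R)\ge j(Q)$. At least one of $(P,R)$ and $(R,Q)$ is a shorter overlap. By induction, the stretch from $P$ to $Q$ of any overlap contains both pieces of some split type.

We claim that overlaps join only consecutive runs. Otherwise take a shortest overlap $(P,Q)$ that skips a run.

- If $j(P)>j(Q)$, take $R$ from (b). By minimality, neither $(P,R)$ nor $(R,Q)$ skips a run, so both are overlaps. The split types they contain are distinct, since no type has three pieces. They do not interlace.
- If $j(P)=j(Q)$, take $R$ in a skipped run. One of $(P,R)$ and $(R,Q)$ is an overlap. The split type it contains lies strictly between $P$ and $Q$, so it does not interlace with $j(P)$.

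Both cases contradict (a), which proves the claim.

Also by (a), an overlap of runs $i,i+1$ cannot coexist with an overlap of runs $k,k+1$ for $k\ge i+2$. All overlaps therefore lie within at most three consecutive runs, of which the first and third do not overlap.

Label each $u$ by the index of its run. This labeling defines $\mu_n$. When two runs do not overlap, the earlier one lies entirely to the left on the $U$-axis. So the exceptional runs form a three-run block, and every other run is a layer. □

#### A.3.3 Bounding the exceptional block

A *pocket* is a segment $E=[p,q]$ with label $k+1$ that has two neighbors, both with label $k$. Put

$$A=\{s<p:\ell(s)=k\},\qquad B=\{s>q:\ell(s)=k+1\},$$

and write $h=|A|+|B|$, $\omega=q-p$ and $D=f(q)-f(p)$. Compare (6) with the labeling in which $E$ has label $k$. As a function of $(p,q)$,

$$L=\text{const}+\int_p^q\Big[\int_A(f(s)-f(y)-\lambda)\,dy-\int_B(f(y)-f(s)-\lambda)\,dy\Big]ds.$$

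Here $A$ has the moving right endpoint $p$, while $B$ is fixed. Differentiation gives

$$L_p+L_q=hD+\omega\big(\bar f_E-f(p)\big)-\lambda\omega, \tag{8}$$

$$L_{pp}=2\lambda-(h+\omega)f'(p),\qquad L_{pq}=D-\lambda,\qquad L_{qq}=hf'(q). \tag{9}$$

**Lemma A.3.** *Every three-run labeling can be replaced by one with at most ten segments, the same $C$, and no smaller $\Gamma$.*

*Proof.* Translate a pocket to the right. By (8), $C$ changes at the constant rate $\omega$. The quantities $h$, $D$ and $\bar f_E-f(p)$ are nonnegative and nondecreasing, so $\Gamma$ is convex in the translation.

Two pockets are never adjacent. Translating one leaves the quantities in (8) unchanged for the other. Under the two translations, $C$ is thus affine and $\Gamma$ is a sum of two convex functions. The feasible translations that preserve $C$ form a line segment, and $\Gamma$ is largest at one of its ends. There a neighboring segment has disappeared.

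Repeat until at most one pocket remains. The segments before the first $3$ alternate between $1$ and $2$. The remaining segments alternate between $3$ and $2$. Six alternating segments contain two pockets, so each part has at most five segments. □

#### A.3.4 Eliminating the exceptional block

We use the standard necessary conditions for a constrained maximum. Suppose that $\Gamma$ and $C$ are twice continuously differentiable in finitely many variables, and that a point with $\nabla C\ne0$ maximizes $\Gamma$ on its level set of $C$. Then $\nabla L=0$ for some $\lambda$, and the Hessian of $L$ is negative semidefinite on the tangent space $(\nabla C)^\perp$.

**Lemma A.4.** *If a three-run labeling defines an optimal population, that population is layered.*

*Proof.* **Step 1: there is no pocket.** Suppose there is one, and use the variables $(p,q)$. Since $C_p+C_q=\omega>0$, the necessary conditions apply. Equation (8) gives

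$$\lambda=hD/\omega+\bar f_E-f(p). \tag{10}$$

We first show that $D\le\lambda$. Translate the pocket to the left by $\epsilon^2/\omega$. This changes $C$ by $-\epsilon^2$ and $\Gamma$ by $-\lambda\epsilon^2+o(\epsilon^2)$. The two intervals of length $\epsilon$ that flank the translated pocket have adjacent $V$-ranges, and the right interval has the lower range. Exchanging these ranges raises $C$ by $\epsilon^2$ and $\Gamma$ by $D\epsilon^2+o(\epsilon^2)$. The total change of $C$ is zero, so optimality gives $D\le\lambda$.

By convexity,

$$\omega f'(p)\le D\le\omega f'(q),\qquad\omega f'(p)/2\le\bar f_E-f(p)\le D/2.$$

With (9) and (10), these give

$$L_{qq}\ge hD/\omega\ge\lambda-D/2,\qquad L_{pp}\ge\lambda-\omega f'(p)/2\ge\lambda-D/2.$$

But $|L_{pq}|=\lambda-D<\lambda-D/2$. So the Hessian is positive definite, a contradiction.

**Step 2: the remaining label sequences.** Read the segment labels from left to right. Without pockets, the part before the first $3$ is a consecutive subsequence of $212$. The remaining part is empty, $3$, $32$ or $323$.

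If the remaining part is empty or $3$, the first part is a block. If it is $32$ or $323$, the first part cannot end in $2$, so it is empty, $1$ or $21$. When it is empty or $1$, the remaining part is a block.

Single segments and the blocks $12$, $21$ and $32$ are layered. The sequences $323$ and $212$ define the same populations. It remains to exclude $212$, $2132$ and $21323$.

**Step 3: the sequence $212$.** Rescale to $[0,1]$, with segment lengths $u_i$ and means $\bar f_i$. Then $C=u_2u_3<u_3(1-u_3)$ and $\Gamma=C(\bar f_3-\bar f_2)$. Choose $t\in(1-u_3,1)$ with $t(1-t)=C$. The two-layer population with breakpoint $t$ has the same $C$, and its value of $\Gamma$ is

$$C\,\Delta_{0,1}(t)\ge C\,\Delta_{0,1}(1-u_3)>C(\bar f_3-\bar f_2).$$

This contradicts optimality.

**Step 4: the sequences $2132$ and $21323$.** Let the segments have lengths $u_i$, means $\bar f_i$ and right endpoints $z_i$. We allow $u_5=0$, in which case every term with the factor $u_5$ is zero. Write

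$$[i,j]=u_iu_j(\bar f_j-\bar f_i-\lambda).$$

The two-layer population with breakpoint $t$ has Lagrangian

$$T(t)=t\int_0^1f-\int_0^tf-\lambda t(1-t),$$

and $T''=2\lambda-f'$ is nonincreasing.

The concordant pairs of segments are $(1,3)$, $(1,5)$, $(2,3)$, $(2,4)$, $(2,5)$ and $(4,5)$. Hence

$$L=T(z_2)-[1,4]+[4,5],\qquad C=z_2(1-z_2)-u_4(u_1-u_5). \tag{11}$$

Vary $(z_1,z_2,z_3)$. The gradient $\nabla C=(-u_4,\ 1-2z_2,\ u_1-u_5)$ is nonzero. Define the strictly increasing function

$$\psi(x)=u_1(x-\bar f_1-\lambda)-u_5(\bar f_5-x-\lambda).$$

The three stationarity conditions are

$$\lambda=\bar f_4-f(z_1),\qquad T'(z_2)=0,\qquad\psi(f(z_3))=0. \tag{12}$$

The Hessian has $L_{12}=L_{23}=0$, $L_{22}=T''(z_2)$, and

$$L_{11}=u_4f'(z_1)>0,\qquad L_{33}=(u_1+u_5)f'(z_3)>0,\qquad L_{13}=f(z_3)-\bar f_4<0.$$

If $u_1\le u_5$, it is positive on the tangent vector $(u_1-u_5,0,u_4)$. So $u_1>u_5$. The tangent vector $(1-2z_2,u_4,0)$ gives $T''(z_2)\le0$. Together with $T'(z_2)=0$, this shows that $T$ is nonincreasing on $[z_2,1]$.

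Now compare with the two-layer population at $z_4$:

$$C-z_4(1-z_4)=u_2u_3+u_2u_4+u_3(u_1-u_5)>0,$$

$$L-T(z_4)=[2,3]+[2,4]+u_3\psi(\bar f_3)<0.$$

The last inequality holds term by term. Indeed, (12) gives $\bar f_3-\bar f_2<\bar f_4-\bar f_2<\lambda$ and $\psi(\bar f_3)<\psi(f(z_3))=0$.

By (11), we now have $z_4(1-z_4)<C<z_2(1-z_2)$. Choose $t\in(z_2,z_4)$ with $t(1-t)=C$. Then $T(t)\ge T(z_4)>L$. The two-layer population at $t$ has the same $C$ and a larger $\Gamma$, a contradiction. □

#### A.3.5 Completing the proof

Take the populations $\mu_n$ of Lemma A.2, and apply Lemma A.3 to their exceptional blocks. Pass to a subsequence along which the populations converge weakly, the label sequence of the block is constant, and its at most eleven segment endpoints converge. The limit has values $(c,\Gamma^*)$ and is optimal.

If the exceptional intervals shrink to a point, replace each exceptional block by one layer. Otherwise the blocks converge to a three-run block of the limit. That block is optimal on its interval, and hence layered by Lemma A.4. In this case replace each exceptional block by a rescaled copy of it.

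Either replacement changes $C$ and $\Gamma$ by $o(1)$. We obtain layered populations with $C\to c$ and $\Gamma\to\Gamma^*$. Their sums of squared lengths tend to $(1-\tau)/2>0$. By Lemma A.1, we may take their numbers of layers to be uniformly bounded without decreasing $\Gamma$. A convergent subsequence of their breakpoints gives a layered optimal population. □

### A.4 The Range: Proof of Theorem 3.4

For $\tau=\pm1$ the only populations are $V=U$ and $V=1-U$, with gains $\pm\gamma_N$. Assume $|\tau|<1$, and take $f(u)=Nu^{N-1}$. By (1) and (4), $G_N=\Gamma-\gamma_N$. For a layered population, (4) gives

$$\Gamma=\sum_i(s_{i-1}+s_i-1)(s_i^N-s_{i-1}^N)=\sum_i\big(s_{i-1}s_i^N-s_is_{i-1}^N\big).$$

In Lemma A.1 we have $\eta=\delta^{N-1}$ and $f'(1)=N(N-1)$. That lemma and Theorem 3.3 show that the largest gain is $\Phi_N(\tau)$. The reflection $V\mapsto1-V$ negates both $\tau$ and $G_N$, so the smallest gain is $-\Phi_N(-\tau)$.

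For the intermediate values, join a minimizer to a maximizer by their mixtures $\mu_\theta$, and let $t_\theta$ be the Kendall coefficient of $\mu_\theta$. Correct each mixture as follows.

- If $t_\theta\le\tau$, shrink $\mu_\theta$ into $[0,r]^2$ with $r^2=(1-\tau)/(1-t_\theta)$, and set $V=U$ for $U>r$.
- If $t_\theta\ge\tau$, shrink it into $[0,r]\times[1-r,1]$ with $r^2=(1+\tau)/(1+t_\theta)$, and set $V=1-U$ for $U>r$.

The first operation multiplies $1-t_\theta$ by $r^2$, and the second multiplies $1+t_\theta$ by $r^2$. We obtain a continuous path with the same endpoints and constant coefficient $\tau$. Along it, $G_N$ takes every intermediate value. □

### A.5 The Closed Form and the Threshold

**Proof of Theorem 4.1.** The case $\tau=1$ is immediate. Otherwise put $b=(1+\sqrt\tau)/2$ and $b_0=1-1/N$, so that $b_0\le b<1$. By reflection, Theorem 3.3 and Lemma A.1, it suffices to prove

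$$\Gamma\le b-b^N$$

for layered populations with nonincreasing lengths and $C=(1-\tau)/4=b(1-b)$.

Let $t$ be the first length. Then $t\ge\sum u_i^2=(1+\tau)/2\ge\frac12$ and $t(1-t)\le C$, so $t\ge b$. The pairs involving the first layer contribute $t(1-t)$ to $C$ and $t-t^N$ to $\Gamma$.

For $i\ge2$, consider the pairs between layer $i$ and all higher layers. By (5), their mean difference in $f$ is at most

$$f(1)-\bar f_{[s_{i-1},1]}\le f(1)-\bar f_{[b_0,1]}=Nb_0^N.$$

Therefore

$$\Gamma\le H(t):=t-t^N+Nb_0^N\big(b(1-b)-t(1-t)\big).$$

On $[b_0,1]$ we have $H''\le-Nb_0^{N-2}(N-1-2b_0^2)<0$. Also

$$H'(b_0)=1-b_0^{N-1}(3-2/N).$$

This equals $0$ for $N=2$ and $-1/27$ for $N=3$. It is also nonpositive for $n=N-1\ge3$, because the binomial theorem and $e-2<\frac34\le\frac n{n+1}$ give

$$b_0^{-n}=(1+1/n)^n\le2+(1-1/n)(e-2)\le2+\frac{n-1}{n+1}=3-\frac2N.$$

So $H$ is nonincreasing on $[b_0,1]$, and $\Gamma\le H(b)=b-b^N$. The two-layer population at $b$ attains equality. Its reflection is $V=U+a\bmod1$ with $a=1-b$. □

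**Proof of Theorem 4.2.** The function $g_N$ is convex, and

$$g_N(0)=\gamma_N>0,\qquad g_N\big(\tfrac1{N+1}\big)=\big(\tfrac N{N+1}\big)^N-\tfrac12<0,\qquad g_N(\tfrac12)=2^{-N}-\tfrac1{N+1}<0.$$

It therefore has a unique zero $a_N$ in $(0,\frac12]$, and $a_N<1/(N+1)$. It is positive on $[0,a_N)$ and negative on $(a_N,\frac12]$. Since $\tau_N>(1-2/N)^2$, part 1 follows from Theorem 4.1 and reflection.

For part 3, Bernoulli's inequality gives $0=g_N(a_N)\ge\gamma_N-(N-1)a_N$, so $a_N\ge1/(2(N+1))$. Moreover,

$$(1-a_N)^N=\tfrac12+\tfrac1{N+1}-a_N>\tfrac12.$$

It follows that

$$g_{N+1}(a_N)=\frac1{(N+1)(N+2)}-a_N(1-a_N)^N<0,$$

and hence $a_{N+1}<a_N$. Finally, $(1-a_N)^N=\frac12+O(1/N)$ gives $a_N=\ln2/N+O(N^{-2})$. This proves part 3.

For part 2, reflection lets us assume $0\le\tau<\tau_N$. We use two families.

- Let $V=\beta-U$ on $[0,\beta]$ and $V=U$ elsewhere. This population has coefficient $1-2\beta^2$ and gains $G_M=\gamma_M(1-2\beta^{M+1})$. For coefficients near $\tau$ we have $2\beta^3<1$. The gains are then positive and bounded away from zero over $M\ge2$.
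- Let $V=U+a\bmod1$ with $a_N<a<\frac12$. This population has coefficient $(1-2a)^2$. By part 3, its gains $g_M(a)$ are negative for all $M\ge N$. They tend to $a-\frac12$, so they too are bounded away from zero. This covers coefficients near any $\tau\in(0,\tau_N)$. Near $\tau=0$, use the reflection of the first family instead.

To obtain densities, take two members of a family with coefficients on either side of $\tau$. In each, resample $V$ uniformly within its cell of a fine grid. This preserves the marginals, produces a density, and changes every $G_M$ by at most the mesh. For a fine enough grid, the signs of all gains with $M\ge N$ persist, and the two coefficients still lie on either side of $\tau$. Some mixture of the two then has coefficient exactly $\tau$. Gains are linear under mixing, so it has the required signs. □

### A.6 Relation to Established Results

Equation (1) is the usual order-statistic formula, stated as Lemma 3.3 by Anonymous (2027). The matched-summary questions also come from that paper.

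For linear $f$, Theorem 3.3 is due to Schreyer et al. (2017), who also evaluate (2) explicitly for $N=2$. We borrow their idea of moving mass at constant $\tau$ until a piece disappears. Their argument rests on a cubic formula specific to Spearman's $\rho$. Lemmas A.2–A.4 take its place for convex $f$. The paired perturbation in Lemma A.2(b) is a form of the symmetrization of Zykov (1949). Layered permutations are also familiar as maximizers in unconstrained pattern packing (Albert et al., 2002).

## B RELATED WORK

**Best-of-$N$ selection.** Huang et al. (2025) bound regret through squared reward error and coverage. Sriraman & Block (2026) use win rate and pairwise error, which equals $(1-\tau)/2$ in the absence of ties. Their bounds allow general comparator policies, but do not give the exact worst gain or the threshold for its sign. Misra et al. (2026) bound the number of turning points of the Best-of-$N$ curve through tail alignment, which uses more information than a single coefficient.

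**Exact regions of rank coefficients.** Rockel (2026a) determines the region of Blest's coefficient with Spearman's $\rho$. Rockel (2026b) treats its symmetrized version together with Spearman's, Blomqvist's and Chatterjee's coefficients. The review of solved pairs in the latter paper does not include Kendall's $\tau$ with Blest's coefficient. That region is the case $N=3$ of Theorem 3.4.
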